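\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}\,}
\newcommand{\osc}{{\rm osc}\,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf Sharp conditions on the perturbation space in generic variational principles for supinf problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generic variational principles for supinf problems are known for perturbations by arbitrary bounded continuous functions. We ask how far the space of perturbations can be reduced. Let $x$ range over $\R^d$ or the torus, let $y$ range over a compact metric space with at least two points, and let $G$ be a translation invariant Banach space of bounded continuous functions of $x$. We prove that the principle for perturbations $g(x)+h(y)$, $g\in G$, holds for all continuous data with compact constraint sets if and only if $G$ contains arbitrarily narrow peaks of fixed height and bounded norm. Otherwise there is a continuous objective function which no perturbation from the unit ball makes well-posed. This rules out all reflexive $G$. On the torus, when $G$ contains the constants, we also find the exact condition for non-separable perturbations of unconstrained problems. For absolutely convergent Fourier series on the circle with frequencies in $\Lambda$, and $y\in[0,1]$, the first condition says that $\Lambda$ is a Kazhdan set in $\Z$, and the second is the strictly weaker Jamison condition.
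\end{abstract}

\section{Introduction and preliminary results}

Let $X$ and $Y$ be metric spaces, with the maximum metric on $X\times Y$. Given a function $f:X\times Y\to[-\infty,+\infty]$ and a set-valued mapping $K:X\rightrightarrows Y$ with nonempty values, consider the problem
$$
(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y).
$$
Put $w_f(x):=\inf_{y\in Kx}f(x,y)$ and $v_f:=\sup_X w_f$, and let $\Gr(K)$ be the graph of $K$. A {\it solution} is a pair $(x_0,y_0)\in\Gr(K)$ with $f(x_0,y_0)=w_f(x_0)=v_f$. One thinks of $x$ as the move of a leader and of $y$ as the answer of a follower. The problem is {\it unconstrained} if $Kx=Y$ for all $x$.

A sequence $(x_n,y_n)\in\Gr(K)$ is {\it optimizing} if both $w_f(x_n)$ and $f(x_n,y_n)$ tend to $v_f$. As in \cite{KL}, (P) is {\it well-posed} if every optimizing sequence converges to a solution, which is then unique. We call $(f,K)$ {\it admissible} if:
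\begin{itemize}
\item[(H1)] $f$ is continuous and $v_f$ is finite;
\item[(H2)] $K$ is upper and lower semicontinuous and has compact values.
\end{itemize}
In this case $w_f$ is continuous by Berge's theorem (\cite{GKR2}, Theorem 2.1).

Write $C(Z)$ for the bounded continuous real functions on $Z$ with the sup-norm. Kenderov and Lucchetti \cite{KL} proved generic well-posedness of (P) in $C(X\times Y)$, and existence of solutions for a dense set of perturbations $g(x)+h(y)$ was obtained in \cite{KR,GKR1}. Recently Gaumont, Kamburova and Revalski \cite{GKR2} showed that if $(f,K)$ is admissible and $\Gr(K)$ has a dense completely metrizable subspace, then the problem for $f+g+h$ is well-posed for a residual set of $(g,h)\in C(X)\times C(Y)$. They proved the same for $f+u$, $u\in C(X\times Y)$.

In \cite{GKR2} separable perturbations are motivated by the wish to perturb by the simplest possible functions. Our aim is to find the limit of such simplifications. In one-level optimization many small spaces can be used, see \cite{DGZ,TZ}, and on a compact metric space separation of points is enough (Lemma \ref{mazur}). For (P) more is needed. In the familiar example $\max_x\min\{x,-x\}$ the two answers of the follower tie at the optimum, and small Lipschitz perturbations do not break the tie. This example says nothing about spaces of rough functions, and we know of no earlier necessary and sufficient condition on the space.

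A {\it perturbation space} on $X$ is a Banach space $G\subset C(X)$ with continuous inclusion. We scale its norm so that $\|g\|_\infty\le\|g\|_G$, and denote its closed unit ball by $B_G$. If $X$ is $\R^d$ or $\T^d=\R^d/\Z^d$, we call $G$ {\it invariant} when translations act on it isometrically. The following two properties will be decisive:
\begin{itemize}
\item[(UP)] ({\it uniform peaks}) there is $c>0$ such that for all $x_0\in X$ and $r>0$ some $p\in B_G$ satisfies $p(x)\le p(x_0)-c$ whenever $\dist(x,x_0)\ge r$;
\item[(US)] ({\it uniform separation}) there is $c>0$ such that for all $x\ne x_0$ some $p\in B_G$ satisfies $p(x)\le p(x_0)-c$.
\end{itemize}

For invariant $G$, and compact $Y$ with at least two points, (UP) is necessary and sufficient for the separable principle (Theorem \ref{separable}). For non-separable perturbations of unconstrained problems on $\T^d$, with $1\in G$, the exact condition is (UP) if $Y$ has at least two isolated points, and (US) otherwise (Theorem \ref{joint}). Thus the two kinds of perturbations, which behave alike in \cite{GKR2}, need different spaces. For example, take $X=\T$, $Y=[0,1]$, unconstrained problems, and continuous perturbations whose positive frequencies in $x$ lie in $\Lambda$, with the sup-norm. The generic principle then holds for every continuous objective function in the following cases (Section 3).
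\begin{center}
\begin{tabular}{l|ccc}
$\Lambda$ & one level & $u(x,y)$ & $g(x)+h(y)$\\ \hline
$\{k!\}$ & yes & no & no\\
$\{2^k\}$ & yes & yes & no\\
$\{2^k+k\}$ & yes & yes & yes
\end{tabular}
\end{center}

We need two standard lemmas. The first is the Baire category scheme of \cite{DGZ}, adapted to (P). For $\delta>0$ put
$$
\Omega_f(\delta):=\{(x,y)\in\Gr(K):\ w_f(x)\ge v_f-\delta,\ f(x,y)\le v_f+\delta\}.
$$

\begin{lemma}\label{baire}
Let $X,Y$ be complete, let $(f,K)$ be admissible, and let $E$ be a Banach space mapped linearly and continuously into $C(X\times Y)$. Suppose that for every $\rho>0$ the set
$$
O_\rho:=\{u\in E:\ \diam\Omega_{f+u}(\delta)<\rho\mbox{ for some }\delta>0\}
$$
is dense. Then the $u\in E$ for which the problem for $f+u$ is well-posed form a dense $G_\delta$-subset of $E$.
\end{lemma}

\begin{proof}
The sets $\Omega_{f+u}(\delta)$ are nonempty and closed, and their intersection is the solution set. A sequence in $\Gr(K)$ is optimizing exactly when it is eventually in each of them. By Cantor's theorem, the well-posed problems correspond to $\bigcap_nO_{1/n}$. If $\|u'-u\|_\infty\le\delta$, then $\Omega_{f+u'}(\delta)\subset\Omega_{f+u}(3\delta)$. Hence $O_\rho$ is open, and Baire's theorem applies.
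\end{proof}

\begin{lemma}\label{mazur}
Let $Z$ be a compact subset of a metric space $Y$, let $\varphi:Z\to\R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$, and let $H$ be a perturbation space on $Y$ separating the points of $Z$. Then there are arbitrarily small $q\in H$ such that $\varphi+q$ has a unique minimizer on $Z$.
\end{lemma}

\begin{proof}
The complement of the diagonal in $Z\times Z$ is Lindel\"of, so a separable closed subspace $H_0\subset H$ separates the points of $Z$. The function $q\mapsto\min_Z(\varphi+q)$ is concave and continuous on $H_0$. By Mazur's theorem \cite{Ph} it is G\^ateaux differentiable on a dense set. Evaluation at any minimizer is a supergradient, so at a point of differentiability the minimizer is unique.
\end{proof}

Section 2 contains the construction of problems which remain ill-posed under a whole family of perturbations. In Section 3 we prove the matching positive results, the two characterizations and their corollaries.

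\section{Properties of almost invariant families of perturbations}

In this section $X$ is $\R^d$ or $\T^d$, and $|s|$ is the distance from $s$ to $0$. For a Borel probability measure $\mu$ on $X$ and a bounded continuous mapping $z$ from $X$ into a normed space, put
$$
D_\mu(z):=\sup_{x\in X}\int\|z(x+s)-z(x)\|\,d\mu(s).
$$
A uniformly bounded family $\mathcal Z$ of such mappings is {\it almost invariant} if for every $\eta>0$ there are $r>0$ and a probability measure $\mu$ on $\{r\le|s|\le\eta\}$ with $D_\mu(z)\le\eta$ for all $z\in\mathcal Z$.

We will show that such families cannot break ties between the answers of the follower. First we explain where they come from. We use the following alternative, valid for a perturbation space $G$, a nonempty compact set $S\subset X$ and $c>0$:
\begin{itemize}
\item[$(*)$] either some $p\in B_G$ satisfies $p<p(0)-c$ on $S$, or there is a probability measure $\mu$ on $S$ with $|g(0)-\int g\,d\mu|\le c$ for all $g\in B_G$.
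\end{itemize}
Indeed, if there is no such $p$, separate in $C(S)$ the symmetric convex set $\{g(0)-g:g\in B_G\}$ from the open convex set $\{\varphi:\varphi>c\}$. The separating functional is positive, and we normalize it.

Recall that $g$ has a {\it strong maximum} at $x_0$ if $\sup\{g(x):\dist(x,x_0)\ge r\}<g(x_0)$ for all $r>0$. The second step of the next proof is a quantitative form of the Choquet--Deny theorem \cite{CD}.

\begin{prop}\label{nopeaks}
Let $G$ be an invariant perturbation space on $X$ which contains a function with a strong maximum and does not satisfy (UP). Then $B_G$ is almost invariant.
\end{prop}

\begin{proof}
Fix $\eps\in(0,1/2)$. By translating and scaling we find $g_0\in G$ with $g_0\le g_0(0)$ on $X$ and $g_0(x)\le g_0(0)-3$ for $|x|\ge\eps$.

{\it Step 1.} Apply $(*)$ with $c=\eps$ to $S_r=\{r\le|s|\le\eps\}$, $0<r<\eps$. Suppose the first alternative holds for every $r$, with a function $p_r$. Then $p_r+g_0$ has norm at most $1+\|g_0\|_G$, and at all points with $|x|\ge r$ it is at least $\eps$ below its value at $0$. Normalizing and translating these functions gives (UP), a contradiction.

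So the second alternative holds for some $r$, with a measure $\mu$ on $S_r$. Define an operator on $C(X)$ by
$$
Lg(x):=\int\big(g(x+s)-g(x)\big)\,d\mu(s).
$$
By invariance, $\|Lg\|_\infty\le\eps$ for all $g\in B_G$.

{\it Step 2.} Fix $g\in B_G$ and $x_0\in X$. Let $\mu_1$ be the restriction of $\mu$ to $\{s:g(x_0+s)\ge g(x_0)\}$, and let $\mu_2:=\mu-\mu_1$. Define $L_i$ from $\mu_i$ as $L$ was defined from $\mu$. These operators commute, $L=L_1+L_2$, and $\|L_i\|\le2$.

We have $L_i=\lambda(Q-I)$, where $\lambda=\mu_i(X)\le1$ and $\|Q\|\le1$. With the Poisson weights $\pi_n=e^{-\lambda t}(\lambda t)^n/n!$, $t>0$,
$$
e^{tL_i}=\sum_{n\ge0}\pi_nQ^n,\qquad L_ie^{tL_i}=\frac1t\sum_{n\ge0}(n-\lambda t)\pi_nQ^n.
$$
The Poisson distribution has mean and variance $\lambda t$. Hence $\|e^{tL_i}\|\le1$ and $\|L_ie^{tL_i}\|\le t^{-1/2}$. Since $e^{tL}=e^{tL_1}e^{tL_2}$, we get $\|e^{tL}\|\le1$ and $\|L_ie^{tL}\|\le t^{-1/2}$. Also $\|g-e^{tL}g\|_\infty\le t\|Lg\|_\infty\le t\eps$. For $t=\eps^{-2/3}$ this gives
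$$
\|L_ig\|_\infty\le2t\eps+t^{-1/2}=3\eps^{1/3}.
$$
Therefore
$$
\int|g(x_0+s)-g(x_0)|\,d\mu(s)=L_1g(x_0)-L_2g(x_0)\le6\eps^{1/3}.
$$
Thus $D_\mu(g)\le6\eps^{1/3}$ on $B_G$, and $\eps$ was arbitrary.
\end{proof}

Next we spread the measures out. The device of an infinite convolution followed by Wiener's theorem is standard in harmonic analysis; for related arguments about Kazhdan sets see \cite{BG2,BGM}.

\begin{lemma}\label{spread}
Let $\mathcal Z$ be almost invariant, $N\ge1$ and $\eta>0$. There are a probability measure $\nu$ on $\{|s|\le\eta\}$ and a Lipschitz homomorphism $\xi:X\to\T$ such that $D_\nu(z)\le\eta$ for all $z\in\mathcal Z$, and $\nu(\xi^{-1}(I))\ge1/(3N)$ for every arc $I\subset\T$ of length $1/(2N)$.
\end{lemma}

\begin{proof}
Put $\eta_1:=\eta/2$. Inductively choose $\mu_j$ on $\{r_j\le|s|\le\eta_j\}$ with $D_{\mu_j}\le\eta_j$ on $\mathcal Z$, and put $\eta_{j+1}:=r_j/3$. Then $\sum_j\eta_j\le\eta$ and $\sum_{i>j}\eta_i\le r_j/2$.

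Take independent random variables $S_j$ with law $\mu_j$ and $b_j$ uniform on $\{0,1\}$. Let $\nu$ be the law of $\sum_jb_jS_j$. By the triangle inequality and dominated convergence, $D_\nu(z)\le\sum_jD_{\mu_j}(z)\le\eta$. For fixed values of the $S_j$, different sequences $(b_j)$ give different sums. Hence $\nu$ has no atoms, and neither has its projection to $\T^d$.

Put $\hat\nu(k):=\int e^{-2\pi ik\cdot s}d\nu(s)$, $k\in\Z^d$. Wiener's theorem \cite{Ka} says that, in the absence of atoms, the mean of $|\hat\nu(k)|^2$ over $\Z^d\cap[-M,M]^d$ tends to $0$ as $M\to\infty$. The same follows for $|\hat\nu(lk)|^2$, for each fixed integer $l\ne0$. So there are $k_n\in\Z^d$ with $\hat\nu(lk_n)\to0$ for every $l\ne0$. The images of $\nu$ under $\xi_n(x):=k_n\cdot x \pmod 1$ converge weakly to Lebesgue measure on $\T$, hence uniformly on arcs. Take $\xi=\xi_n$ with $n$ large.
\end{proof}

The next proposition is the main step. We use the maximum norm on $\R^m$, and for $z\in\R^m$ we write $\min z$, $\max z$ and $\bar z$ for the least, the greatest and the mean coordinate, and $\osc z:=\max z-\min z$.

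\begin{prop}\label{ties}
Let $\mathcal T$ be an almost invariant family of mappings $X\to\R^m$. There is a bounded uniformly continuous $\phi:X\to\R^m$ such that for all $\tau\in\mathcal T$ and $x\in X$
$$
\osc(\phi+\tau)(x)\le2m\Big(\sup_X\min(\phi+\tau)-\min(\phi+\tau)(x)\Big).\leqno{(1)}
$$
\end{prop}

\begin{proof}
For $\theta\in[0,1]$ put $P_\theta(z):=(1-\theta)\bar z+\theta\min z$. This function is concave and positively homogeneous, hence superadditive. It is 1-Lipschitz, and $P_\theta(z+t{\bf 1})=P_\theta(z)+t$, where ${\bf 1}=(1,\dots,1)$. For $\theta'<\theta$,
$$
P_{\theta'}(z)-P_\theta(z)=(\theta-\theta')(\bar z-\min z)\ge\frac{\theta-\theta'}m\,\osc z.\leqno{(2)}
$$
By (2), it is enough to find $\phi$ such that
$$
\sup_XP_{1/2}(\phi+\tau)\le\sup_XP_1(\phi+\tau)\quad\mbox{for all }\tau\in\mathcal T.\leqno{(3)}
$$

Let $R>0$ bound the family $\mathcal T$. For $k\ge0$ put
$$
\theta_k:=\frac{1-2^{-k}}2,\qquad\eps_k:=2R\,4^{-k},\qquad a_k:=\frac{2m\eps_k}{\theta_{k+1}-\theta_k}=16mR\,2^{-k}.
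$$
We construct Lipschitz mappings $\phi^k$ with $\phi^0=0$ and $\|\phi^{k+1}-\phi^k\|_\infty\le a_k$ such that the numbers $M_k(\theta):=\sup_XP_\theta(\phi^k+\tau)$ satisfy
$$
M_k(\theta_k)\le M_k(1)+\eps_k\quad\mbox{for all }\tau\in\mathcal T.\leqno{(4)}
$$
The uniform limit $\phi$ of the $\phi^k$ then satisfies (3). For $k=0$, (4) holds by the choice of $R$.

Suppose $\phi^k$ is given and has Lipschitz constant $\ell$. Put $\theta:=\theta_{k+1}$ and $\delta:=\eps_{k+1}/3$. The set
$$
\Sigma:=\{\sigma\in\R^m:\ \|\sigma\|\le a_k,\ P_\theta(\sigma)\ge0\}
$$
is compact and convex. Let $\sigma^1,\dots,\sigma^N\in\Sigma$ be a $\delta$-net in it. Choose disjoint closed arcs $I_1,\dots,I_N\subset\T$ of length $1/(2N)$, and a piecewise affine continuous mapping $\Gamma:\T\to\Sigma$ equal to $\sigma^j$ on $I_j$. Take $\nu$ and $\xi$ from Lemma \ref{spread}, applied to $\mathcal T$, $N$ and $\eta:=\delta/(3N(\ell+1))$. Define
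$$
\phi^{k+1}:=\phi^k-\Gamma\circ\xi.
$$

Fix $\tau\in\mathcal T$. Since $P_\theta\ge0$ on $\Sigma$, superadditivity gives $P_\theta(\phi^{k+1}+\tau)\le P_\theta(\phi^k+\tau)$. Hence
$$
M_{k+1}(\theta)\le M_k(\theta).\leqno{(5)}
$$

To bound $M_{k+1}(1)$ from below, choose $x_0$ such that $z:=\phi^k(x_0)+\tau(x_0)$ satisfies $P_\theta(z)\ge M_k(\theta)-\delta$. By (4),
$$
P_{\theta_k}(z)\le M_k(1)+\eps_k\le M_k(\theta)+\eps_k\le P_\theta(z)+2\eps_k.
$$
So (2) gives $\osc z\le a_k$. The number $P_\theta(z)$ lies between $\min z$ and $\max z$, and therefore $\sigma:=z-P_\theta(z){\bf 1}$ belongs to $\Sigma$. Choose $j$ with $\|\sigma^j-\sigma\|\le\delta$, and put
$$
\Psi:=P_1(\phi^k+\tau-\sigma^j),\qquad A:=\xi^{-1}(I_j).
$$
Then
$$
\sup_X\Psi\ge\Psi(x_0)\ge P_1(z-\sigma)-\delta=P_\theta(z)-\delta\ge M_k(\theta)-2\delta.\leqno{(6)}
$$

We have $D_\nu(\Psi)\le(\ell+1)\eta=\delta/(3N)$. Since $\xi$ is a homomorphism, $\nu(A-x)\ge1/(3N)$ for every $x\in X$. Consequently
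$$
\Psi(x)-\frac\delta{3N}\le\int\Psi(x+s)\,d\nu(s)\le\sup_X\Psi-\frac1{3N}\Big(\sup_X\Psi-\sup_A\Psi\Big).
$$
Taking the supremum over $x$ yields $\sup_A\Psi\ge\sup_X\Psi-\delta$. On $A$ we have $\Psi=P_1(\phi^{k+1}+\tau)$. Using (6) and (5), we obtain
$$
M_{k+1}(1)\ge M_k(\theta)-3\delta\ge M_{k+1}(\theta)-\eps_{k+1},
$$
which is (4) for $k+1$.
\end{proof}

Let $Y$ be compact and let $V\subset Y$ be closed. A bounded set $\mathcal U\subset C(X\times Y)$ is {\it almost invariant over} $V$ if the mappings $x\mapsto u(x,\cdot)|_V\in C(V)$, $u\in\mathcal U$, form an almost invariant family. No linear structure on $\mathcal U$ is needed in the following lower bound.

\begin{theo}\label{lower}
Let $X$ be $\R^d$ or $\T^d$, let $Y$ be a compact metric space, and let $V\subset Y$ be a closed set with at least $m\ge2$ interior points. Let $\mathcal U$ be almost invariant over $V$. Then there is a bounded uniformly continuous $f:X\times Y\to\R$ such that, for every $u\in\mathcal U$, the unconstrained problem for $f+u$ is not well-posed. Moreover, for every maximizer $x$ of $w_{f+u}$, the function $(f+u)(x,\cdot)$ has at least $m$ minimizers.
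\end{theo}

\begin{proof}
Let $R$ bound $\mathcal U$. Choose disjoint closed balls $V_1,\dots,V_m\subset V$ of $Y$, with centers $y_i$ and positive radii. Take continuous $b_i:Y\to[0,1]$ with disjoint supports and $b_i=1$ on $V_i$. Take a continuous $e:Y\to[0,1]$ with $e(y_i)=0$ for all $i$ and $e=1$ outside $\bigcup_iV_i$.

Let $\mathcal T$ consist of all mappings $\tau$ with coordinates
$$
\tau_i(x)=\min_{y\in V_i}\{\lambda e(y)+u(x,y)\},\qquad u\in\mathcal U,\ \lambda\ge0.
$$
They satisfy $|\tau_i|\le R$ and $|\tau_i(x')-\tau_i(x)|\le\max_V|u(x',\cdot)-u(x,\cdot)|$. Hence $\mathcal T$ is almost invariant. Take $\phi$ from Proposition \ref{ties}, fix $\lambda:=2\|\phi\|_\infty+2R$, and put
$$
f(x,y):=\sum_{i=1}^m\phi_i(x)b_i(y)+\lambda e(y).
$$

Let $u\in\mathcal U$ and $F:=f+u$, and let $\tau$ correspond to $u$ and $\lambda$. Then $\min_{V_i}F(x,\cdot)=\phi_i(x)+\tau_i(x)$, whereas $F(x,y)\ge\|\phi\|_\infty+R$ for $y\notin\bigcup_iV_i$. So $w_F=\min(\phi+\tau)$, and (1) gives
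$$
0\le\min_{V_i}F(x,\cdot)-w_F(x)\le2m\,(v_F-w_F(x)),\qquad i=1,\dots,m.
$$
Thus each of the disjoint closed sets $X\times V_i$ contains an optimizing sequence, and the problem is not well-posed. If $w_F(x)=v_F$, each $V_i$ contains a minimizer of $F(x,\cdot)$.
\end{proof}

\section{Generic variational principles with restricted perturbations}

We begin with sufficiency, which needs no group structure. The proof follows the idea of Proposition 2.3(c) in \cite{GKR2}: one perturbation fixes the answer of the follower, and a larger one holds the leader in place. For $G=C(X)$ and $H=C(Y)$ the result is Corollary 3.6(a) of that paper.

\begin{theo}\label{sufficient}
Let $X,Y$ be complete metric spaces and let $(f,K)$ be admissible. Let $G$ be a perturbation space on $X$ with (UP), and let $H$ be a perturbation space on $Y$ which separates points. Then the pairs $(g,h)$ for which the problem for $f+g+h$ is well-posed form a dense $G_\delta$-subset of $G\times H$.
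\end{theo}

\begin{proof}
By Lemma \ref{baire} it is enough to prove the following claim. {\it If $(F,K)$ is admissible and $\eps,\rho>0$, there are $g\in G$ and $q\in H$ of norm at most $\eps$ with $\diam\Omega_{F+g+q}(\delta)<\rho$ for some $\delta>0$.}

Let $c\le1$ be a constant for (UP) and put $\eta:=c\eps/4$. Choose $x_0$ with $w_F(x_0)>v_F-\eta$. By Lemma \ref{mazur} there is $q\in H$ with $\|q\|_H\le\eta$ such that, for $F_1:=F+q$, the function $F_1(x_0,\cdot)$ has a unique minimizer $y_0$ on $Kx_0$. With $a:=w_{F_1}(x_0)$ we have $v_{F_1}\le a+3\eta$.

Let $V$ be the open ball of radius $\rho/3$ about $y_0$. By compactness there is $\beta\in(0,\eta)$ such that $F_1(x_0,\cdot)>a+2\beta$ on $Kx_0\setminus V$. The functions $F_1$ and $w_{F_1}$ are continuous, $Kx_0$ is compact and $K$ is upper semicontinuous. Hence there is $r\in(0,\rho/3)$ such that $\dist(x,x_0)<r$ implies
$$
w_{F_1}(x)<a+\beta\quad\mbox{and}\quad F_1(x,y)>a+2\beta\ \mbox{ for }y\in Kx\setminus V.\leqno{(7)}
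$$

Take $p$ from (UP) for $x_0$ and $r$, and put $g:=\eps p$ and $F_2:=F_1+g$. If $\dist(x,x_0)\ge r$, then
$$
w_{F_2}(x)\le a+3\eta+g(x_0)-4\eta\le v_{F_2}-\eta.
$$
So every $(x,y)\in\Omega_{F_2}(\beta/2)$ has $\dist(x,x_0)<r$. It also satisfies
$$
F_1(x,y)-w_{F_1}(x)=F_2(x,y)-w_{F_2}(x)\le\beta,
$$
and (7) forces $y\in V$. This proves the claim.
\end{proof}

\begin{theo}\label{separable}
Let $X$ be $\R^d$ or $\T^d$ and let $G$ be an invariant perturbation space on $X$. Let $Y$ be a compact metric space with at least two points, and let $H$ be a perturbation space on $Y$ which separates points. The following are equivalent:
\begin{enumerate}
\item[{\rm (a)}] $G$ satisfies (UP);
\item[{\rm (b)}] for every admissible $(f,K)$, the problem for $f+g+h$ is well-posed for a dense $G_\delta$-set of $(g,h)\in G\times H$;
\item[{\rm (c)}] for every bounded uniformly continuous $f$ there is at least one pair $(g,h)\in B_G\times B_{C(Y)}$ for which the unconstrained problem for $f+g+h$ is well-posed.
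\end{enumerate}
\end{theo}

\begin{proof}
Theorem \ref{sufficient} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). For $f\equiv0$ it provides $g\in G$ all of whose maximizing sequences converge to one maximizer, so $g$ has a strong maximum. If (UP) fails, then $B_G$ is almost invariant by Proposition \ref{nopeaks}. The set $\{g+h:g\in B_G,\ h\in B_{C(Y)}\}$ is then almost invariant over $Y$, and Theorem \ref{lower} contradicts (c).
\end{proof}

\begin{rem}
By scaling $f$, the unit balls in (c) can be replaced by balls of any fixed radius. Some bound is necessary. If $X=\T^d$, $Y$ is finite and $G$ separates points, then a large $h$ leaves the follower only one nearly optimal answer, and Lemma \ref{mazur} produces a well-posed problem.
\end{rem}

We turn to non-separable perturbations. Let $C(Y;G)$ be the Banach space of functions $u(x,y)$ such that $y\mapsto u(\cdot,y)$ is norm continuous from $Y$ into $G$, with the norm $\max_y\|u(\cdot,y)\|_G$. For compact $X,Y$ and $G=C(X)$ this is $C(X\times Y)$.

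\begin{theo}\label{joint}
Let $X=\T^d$ and let $G$ be an invariant perturbation space on $X$ containing the constants. Let $Y$ be a compact metric space with at least two points, and put $E:=C(Y;G)$. The following are equivalent:
\begin{enumerate}
\item[{\rm (a)}] $G$ satisfies (UP), in the case when $Y$ has at least two isolated points; $G$ satisfies (US), in the case when $Y$ has at most one;
\item[{\rm (b)}] for every $f\in C(X\times Y)$, the unconstrained problem for $f+u$ is well-posed for a dense $G_\delta$-set of $u\in E$;
\item[{\rm (c)}] for every $f\in C(X\times Y)$, this problem is well-posed for at least one $u\in B_E$.
\end{enumerate}
\end{theo}

\begin{proof}
(a)$\Rightarrow$(b). We check the hypothesis of Lemma \ref{baire}. Note that $\|g+h\|_E\le\|g\|_G+\|1\|_G\|h\|_\infty$ for $g\in G$ and $h\in C(Y)$. So under (UP) the claim in the proof of Theorem \ref{sufficient} applies, with $H=C(Y)$.

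Suppose now that $Y$ has at most one isolated point and that (US) holds with constant $2c$, where $c\le1$. Let $u\in E$, $F:=f+u$ and $\eps,\rho>0$. After an arbitrarily small perturbation from $G$, Lemma \ref{mazur} allows us to assume that $w_F$ has a unique maximizer $x_0$. We may also assume $v_F=0$. If $F(x_0,\cdot)$ has only one minimizer, the problem is well-posed by compactness. Otherwise it has a minimizer $y_0$ which is not isolated in $Y$.

Choose open balls $W$ and $V$ centered at $x_0$ and $y_0$, of radii at most $\rho/3$, such that $F<c\eps/2$ on $W\times V$. Choose $\beta\in(0,c\eps/6)$ with $w_F\le-4\beta$ outside $W$. Choose an open ball $U\subset W$ about $x_0$ such that
$$
F>-\beta\mbox{ on }U\times Y,\qquad F(x,y_0)<\beta/2\mbox{ for }x\in U.
$$
By (US) and the compactness of $X\setminus U$, there are $p_1,\dots,p_J\in B_G$ with
$$
\min_j\,(p_j(x)-p_j(x_0))\le-c\quad\mbox{for all }x\notin U.
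$$
By uniform continuity there is a finite set $Y_0\subset Y$ containing $y_0$ such that $\min_{Y_0}F(x,\cdot)\le w_F(x)+\beta$ for all $x$.

The open set $V\setminus Y_0$ is infinite. Take distinct points $y_1,\dots,y_J$ in it, and continuous $b_j:Y\to[0,1]$ with $b_j(y_j)=1$ and with disjoint supports contained in $V\setminus Y_0$. Take also a continuous $b_0:Y\to[0,1]$ supported in $V$ with $b_0(y_0)=1$. Put
$$
u'(x,y):=-2\beta b_0(y)+\eps\sum_{j=1}^J\big(p_j(x)-p_j(x_0)\big)b_j(y),\qquad F':=F+u'.
$$
Since the supports of $b_1,\dots,b_J$ are disjoint, $\|u'\|_E\le\eps(1+2\|1\|_G)$. We have $w_{F'}(x_0)=-2\beta$, and:
\begin{itemize}
\item for $x\notin W$, $\ w_{F'}(x)\le\min_{Y_0}F(x,\cdot)\le-3\beta$;
\item for $x\in W\setminus U$, $\ w_{F'}(x)\le\min_{j\ge1}F'(x,y_j)\le c\eps/2-c\eps\le-3\beta$;
\item for $x\in U$, $\ w_{F'}(x)\le F'(x,y_0)\le-3\beta/2$.
\end{itemize}
Hence $-2\beta\le v_{F'}\le-3\beta/2$. Every $(x,y)\in\Omega_{F'}(\beta/2)$ therefore has $x\in U$ and $F'(x,y)\le-\beta$. But $F'=F>-\beta$ on $U\times(Y\setminus V)$. So $\Omega_{F'}(\beta/2)\subset U\times V$, a set of diameter less than $\rho$. This proves (b).

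The implication (b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). If $G$ did not separate points, then by invariance all $u\in E$ would have a common nonzero period in $x$, and (c) would fail for $f\equiv0$. So $G$ separates points. By Lemma \ref{mazur} and compactness, it contains a function with a strong maximum.

Suppose that $y_1\ne y_2$ are isolated in $Y$ and that (UP) fails. By Proposition \ref{nopeaks}, $B_G$ is almost invariant. Since $u(\cdot,y_1),u(\cdot,y_2)\in B_G$ for $u\in B_E$, the ball $B_E$ is almost invariant over the open and closed set $\{y_1,y_2\}$. Theorem \ref{lower} contradicts (c).

Suppose that (US) fails. By invariance there are $s_n\ne0$ with
$$
\sup_{g\in B_G}\|g(\cdot+s_n)-g\|_\infty\to0.
$$
Every cluster point of $(s_n)$ is a period of all functions in $G$, so $s_n\to0$. The Dirac measures at the points $s_n$ show that $B_E$ is almost invariant over $Y$. Again Theorem \ref{lower} contradicts (c).
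\end{proof}

\begin{rem}
If (b) of Theorem \ref{joint} is required for all admissible $(f,K)$, the exact condition is (UP) for every $Y$ with at least two points. Sufficiency follows from the claim in the proof of Theorem \ref{sufficient}. For necessity take $Kx\equiv\{y_1,y_2\}$, apply Theorem \ref{joint} to this two-point space, and extend the resulting $f$ continuously to $X\times Y$.
\end{rem}

We now apply the characterizations to classical spaces.

\begin{cor}
In the setting of Theorem \ref{separable}, conditions (a)--(c) fail whenever $G$ is reflexive or $B_G$ is equicontinuous. Among the Sobolev spaces $W^{k,q}(\R^d)$ embedded in $C(\R^d)$, with integer $k\ge1$ and $1\le q\le\infty$, they hold only for $W^{d,1}(\R^d)$.
\end{cor}

\begin{proof}
Suppose (UP) holds, and take peaks $p_n$ at $0$ for $r=1/n$. Under either assumption, a subsequence converges pointwise to a continuous function $p$. Then $p(x)\le p(0)-c$ for all $x\ne0$, which is impossible.

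This excludes $1<q<\infty$ by reflexivity. It also excludes $q=\infty$, and $q=1$ with $k>d$, where the unit ball is uniformly Lipschitz. For $q=1$ and $k<d$ there is no embedding. Finally, $W^{d,1}$ embeds in $C(\R^d)$, and for a smooth bump $\varphi$ the functions $\varphi(\cdot/r)$, $0<r\le1$, are bounded in $W^{d,1}$. This gives (UP).
\end{proof}

For a nonempty set $\Lambda$ of positive integers, let $A_\Lambda$ be the space of functions
$$
g(x)=a_0+{\rm Re}\sum_{n\in\Lambda}a_ne^{2\pi inx},\qquad\|g\|:=|a_0|+\sum_{n\in\Lambda}|a_n|<\infty,
$$
on $\T$, where $a_0$ is real and the other $a_n$ are complex. For a probability measure $\mu$ on $\T$ put $\Delta(\mu):=\sup_{n\in\Lambda}|\hat\mu(n)-1|$.

Kazhdan sets come from the theory of property (T). We need only their description due to Badea and Grivaux (\cite{BG2}; see \cite{BGM}, Theorem 1.2): $\Lambda$ is a {\it Kazhdan set} in $\Z$ if and only if there is $\eps>0$ such that $\Delta(\mu)<\eps$ implies $\mu(\{0\})>0$. We say that $\Lambda$ satisfies the {\it Jamison condition} if
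$$
\inf_{s\in\T\setminus\{0\}}\ \sup_{n\in\Lambda}|e^{2\pi ins}-1|>0.
$$
For sets containing $1$, this condition characterizes the Jamison sequences of operator theory \cite{BG1}.

\begin{cor}
Let $X=\T$ and $Y=[0,1]$, and consider unconstrained problems.
\begin{enumerate}
\item[{\rm (a)}] The problem for $f+g+h$ is well-posed for a dense $G_\delta$-set of $(g,h)\in A_\Lambda\times C(Y)$, for every continuous real $f$, if and only if $\Lambda$ is a Kazhdan set.
\item[{\rm (b)}] The problem for $f+u$ is well-posed for a dense $G_\delta$-set of $u\in C(Y;A_\Lambda)$, for every continuous real $f$, if and only if $\Lambda$ satisfies the Jamison condition.
\end{enumerate}
\end{cor}

\begin{proof}
The supremum of $g(0)-\int g\,d\mu$ over the unit ball of $A_\Lambda$ equals $\Delta(\mu)$. Taking Dirac measures, we see that (US) is the Jamison condition. So (b) follows from Theorem \ref{joint}.

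If (UP) holds with constant $c$ and $\mu(\{0\})=0$, then for every $r>0$
$$
\Delta(\mu)\ge c\,\mu(\{|s|\ge r\})-2\mu(\{|s|<r\}).
$$
Letting $r\to0$ gives $\Delta(\mu)\ge c$, so $\Lambda$ is a Kazhdan set. Conversely, let $\Lambda$ be a Kazhdan set with $\eps$ as above. Every probability measure on $S=\{|s|\ge r\}$ has $\Delta(\mu)\ge\eps$. So $(*)$ with $c=\eps/2$ yields the required peak, and (UP) holds. Now (a) follows from Theorem \ref{separable}.
\end{proof}

For instance, the squares and the primes are Kazhdan sets (\cite{BGM}, Section 1), so these frequencies suffice for both principles.

It remains to justify the table in Section 1, where $k\ge0$. The three sets contain $1$, so the one-level principle holds by Lemmas \ref{baire} and \ref{mazur}. In each set the ratio of consecutive elements is at least $3/2$. By Sidon's theorem on lacunary series \cite{Ka}, $A_\Lambda$ then consists of all continuous real functions with positive frequencies in $\Lambda$, and its norm is equivalent to the sup-norm.
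\begin{itemize}
\item The set $\{2^k+k\}$ is a Kazhdan set (\cite{BG2}, Example 6.4), and hence also satisfies the Jamison condition.
\item The set $\{2^k\}$ is not a Kazhdan set (\cite{BGM}, Section 1). It satisfies the Jamison condition, since repeated doubling takes any $s\ne0$ to distance at least $1/4$ from $0$.
\item The set $\{k!\}$ violates the Jamison condition, since $s=1/j!$ gives $|k!\,s|\le1/j$ in $\T$ for all $k$.
\end{itemize}

We close by noting the scope of the lower bounds. The function in Theorem \ref{lower} is only shown to be uniformly continuous, and the necessity of (UP) and (US) is proved only for invariant spaces. We have not determined the exact condition for objective functions with a prescribed modulus of continuity, or for perturbation spaces without invariance.

\end{document}
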